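# SHARP NOISE EXPONENTS FOR AN ADAPTIVE REGULARIZED QUASI-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

With gradient errors of size $\varepsilon$ and function errors of size $\varepsilon^2$, the adaptive regularized quasi-Newton method of Ruan and Yang returns infinitely often to a region where the gradient is $O(\varepsilon)$, provided its matrices stay bounded. We determine how large the gradient can be between these returns. Let the objective on $\mathbb R^n$ be $C^r$ with $r>n\ge2$, bounded below, with bounded derivatives of orders $2,\dots,r$ and with gradient bounded away from zero outside a ball. Put $q=(r-n)/(r-1)$. The upper limit of the gradient norm is $O(\varepsilon^{q/2})$, and the unmodified method, with BFGS updates, attains this order under worst-case errors. If the regularized matrices are also uniformly positive definite, the exponent becomes $2q/3$, which is attained with constant matrices. For biased stochastic gradient search with bounded iterates, we improve the exponents $q/2$ ($C^r$ functions) and $1/2$ (analytic functions) of Tadić and Doucet to $2q/3$ and $2/3$, and we prove that both are optimal.

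*Mathematics subject classification:* 90C30, 90C53, 62L20.

*Key words:* Bounded noise, Quasi-Newton method, Lower bound, Near-critical values.

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth and possibly nonconvex. The gradient $g=\nabla f$ is known up to an error $\varepsilon$, and $f$ up to an error $\varepsilon^2$. These errors do not vanish, so the question is how close to stationarity the iterates eventually stay.

Trust region methods with inexact gradients were analyzed by Carter [2]. Noise-tolerant quasi-Newton methods are developed in [3, 11]. Sun and Nocedal [8] relax the trust region ratio by the noise level. They prove that the iterates visit a region $\|g\|=O(\varepsilon)$ infinitely often, and remain in a level set of $f$ after the first visit. Ruan and Yang [7] combine a relaxed ratio with regularized BFGS steps and prove the same recurrence [7, Theorem 3.7]. For nonconvex $f$, these results do not make the gradient small between visits.

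The closest result on all late iterates is due to Tadić and Doucet [9, Theorem 2.1]. For stochastic gradient search with bounded iterates and asymptotic bias $\eta$, they show that $\limsup\|g(x_k)\|=O(\eta^{q/2})$ when $f$ has $r>n$ derivatives, where

$$q:=\frac{r-n}{r-1}. \tag{1.2}$$

For analytic $f$ they obtain $O(\eta^{1/2})$. Bolte *et al.* [1] study related questions for nonsmooth semialgebraic functions.

We show that "infinitely often" in [7, Theorem 3.7] cannot be replaced by "eventually", and we find the region for which it can. For $r>n\ge2$, the results are as follows. The first two rows concern the function class of Assumption 3.1, and the last two concern bounded iterates.

| Setting | Earlier exponent | Optimal exponent |
|---|---|---|
| Method of [7], bounded matrices | | $q/2$ |
| The same, with $B_k+\sigma_kI$ uniformly positive definite | | $2q/3$ |
| Biased gradient search, $f\in C^r$ | $q/2$ | $2q/3$ |
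| Biased gradient search, $f$ analytic | $1/2$ | $2/3$ |

The first lower bound uses the actual BFGS update, and the second uses constant matrices. For $2\le r<n$, we give one function on which the upper limit stays above a fixed constant for arbitrarily small noise.

Two ingredients come from earlier work. The use of Yomdin's theorem [12] to bound the oscillation of $f(x_k)$ is from [9]. Our examples contain a quantitative version of Whitney's function [10], which is not constant on an arc of critical points. Hurley [4] showed that gradient flows of low smoothness can have noncritical chain recurrent points. The new ingredients are a maximum principle for the gradient along descent sequences, which yields the power $2/3$, the constructions that attain the exponents, and a way of steering BFGS through its gradient errors. For BFGS counterexamples with exact data and line searches, see [6].

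Section 2 recalls the algorithm. Section 3 proves the upper bounds, and Section 4 gives the matching examples. Section 5 treats biased gradient search, and Section 6 concludes.

## 2. Problem and Algorithm

Write $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$. At iteration $k$ the method receives a vector $\tilde g_k$ and function values $\tilde f$ with

$$\|\tilde g_k-g_k\|\le\varepsilon,\qquad |\tilde f-f|\le\varepsilon^2. \tag{2.1}$$

The errors are otherwise arbitrary and may depend on $k$. A trial step $d_k$ is judged by

$$\rho_k=\frac{\tilde f(x_k)-\tilde f(x_k+d_k)+t\varepsilon^2}{\pi_k+t\varepsilon^2},\qquad \pi_k=-\tfrac12\tilde g_k^\top d_k,\qquad t=\frac2{1-c_2}. \tag{2.2}$$

This is the setting of [7, Section 3.3] with $\eta_k=\varepsilon$ and $\delta_k=\zeta_k=\varepsilon^2$. With $\tilde y_k=\tilde g_{k+1}-\tilde g_k$, the BFGS update is

$$B_{k+1}=B_k+\frac{\tilde y_k\tilde y_k^\top}{\tilde y_k^\top s_k}-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}. \tag{2.3}$$

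**Algorithm 2.1** (Ruan and Yang [7]). Choose $x_0$, $\sigma_0>0$, $B_0\succ0$, $\tau\in(0,1)$, $0<c_1<c_2<1$ and $0<a_0<a_1<1<a_2<a_3$. For $k=0,1,\dots$:

1. Set $d_k=-(B_k+\sigma_kI)^{-1}\tilde g_k$. While $-\tilde g_k^\top d_k<\tau\|\tilde g_k\|\|d_k\|$, multiply $\sigma_k$ by $a_3$ and recompute $d_k$.
2. If $\rho_k\ge c_1$, accept the step and set $x_{k+1}=x_k+d_k$. Otherwise set $x_{k+1}=x_k$.
3. If $\rho_k\ge c_2$ (a *very successful* iteration), choose $\sigma_{k+1}\in[a_0\sigma_k,a_1\sigma_k]$. If $c_1\le\rho_k<c_2$, set $\sigma_{k+1}=\sigma_k$. Otherwise choose $\sigma_{k+1}\in[a_2\sigma_k,a_3\sigma_k]$.
4. Obtain $\tilde g_{k+1}$. Apply (2.3) if the step was accepted, and set $B_{k+1}=B_k$ otherwise.

As in [7, Theorem 3.7], we consider the infinite sequence generated without a stopping test. A generic point is written $z=(z_1,\dots,z_n)$, and $e_1,\dots,e_n$ are the coordinate vectors. Except in Corollary 4.1, $r$ and $n$ are integers with $r>n\ge2$.

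## 3. Convergence Analysis

This section uses only the following assumptions, so it applies to any rule for choosing $B_k$.

**Assumption 3.1.** *The function $f\in C^r(\mathbb R^n)$ is bounded below. For some $K\ge1$, $\|D^jf\|\le K$ for $2\le j\le r$, and $\|g(z)\|\ge1$ whenever $\|z\|\ge K$.*

**Assumption 3.2.** *For all $k$, $B_k$ is symmetric, $B_k+\sigma_kI$ is nonsingular, and $\|B_k\|\le\overline\kappa$.*

**Assumption 3.3.** *There is $\underline\kappa>0$ such that $B_k+\sigma_kI\succeq\underline\kappa I$ for all $k$.*

Assumption 3.2 is the standing assumption on the matrices in [7]. Assumption 3.3 follows from [7, Assumption 3.8]. In Sections 3 and 4, positive constants $c,C$, and the meaning of "small $\varepsilon$", depend only on $n,r,K,\overline\kappa,\underline\kappa$ and the scalar parameters of the algorithm.

Put $\vartheta=(1-c_1)t-2>0$ and $\sigma_*=K+1/(2\vartheta)$.

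**Lemma 3.1.** *Under Assumption 3.1, the step $d_k$ is accepted whenever $B_k+\sigma_kI\succeq\sigma_*I$.*

*Proof.* We have $\pi_k\ge\sigma_*\|d_k\|^2/2$. By Taylor's theorem and (2.1),

$$\begin{aligned}\tilde f(x_k)-\tilde f(x_k+d_k)+(1-c_1)t\varepsilon^2&\ge2\pi_k-\varepsilon\|d_k\|-\tfrac K2\|d_k\|^2+\vartheta\varepsilon^2\\&\ge2\pi_k-\tfrac{\sigma_*}2\|d_k\|^2\ge\pi_k.\end{aligned}$$

Hence $\rho_k\ge c_1$. □

We call $\{x_k\}$ a *descent sequence* with constant $A\ge1$ if

$$f(x_{k+1})\le f(x_k)+A\varepsilon^2\quad\text{for all }k, \tag{3.1}$$

$$\|g_k\|\max\{\|g_k\|,\|s_k\|\}\le A\big(f(x_k)-f(x_{k+1})\big)\quad\text{whenever }\|g_k\|>A\varepsilon. \tag{3.2}$$

It has *short steps* if, in addition,

$$\|s_k\|\le A\max\{\|g_k\|,\varepsilon\}\quad\text{for all }k. \tag{3.3}$$

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2, infinitely many steps are accepted. After the rejected iterations are deleted, $\{x_k\}$ is a descent sequence with $A$ independent of $\varepsilon$. It has short steps if Assumption 3.3 also holds.*

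*Proof.* Suppose $\sigma_k\ge\sigma':=\sigma_*+\overline\kappa(1+\tau)/(1-\tau)$. The cosine tested in step 1 is then at least $(\sigma_k-\overline\kappa)/(\sigma_k+\overline\kappa)\ge\tau$, and Lemma 3.1 applies. Therefore $\sigma_k\le\bar\sigma:=\max\{\sigma_0,a_3\sigma'\}$ for all $k$, which excludes an infinite string of rejections.

An accepted step satisfies

$$f(x_k)-f(x_{k+1})\ge\frac{c_1\tau}2\|\tilde g_k\|\|s_k\|-(2+t)\varepsilon^2,\qquad\|s_k\|\ge\frac{\|\tilde g_k\|}{\overline\kappa+\bar\sigma}.$$

This gives (3.1). If $\|g_k\|>A\varepsilon$ with $A$ large, then $\|\tilde g_k\|\ge\|g_k\|/2$, and $(2+t)\varepsilon^2$ is at most half of the term before it. This gives (3.2). Assumption 3.3 gives $\|s_k\|\le(\|g_k\|+\varepsilon)/\underline\kappa$, and hence (3.3). □

### 3.1. The upper limit when $\{B_k\}$ is bounded

We use the scalar case of Yomdin's quantitative Sard theorem [12]; see also [13, Chapter 9].

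**Lemma 3.3** (Yomdin). *Let $f$ be $C^r$ on a closed ball $\Omega\subset\mathbb R^n$ of radius at most $K$, with $\|D^rf\|\le K$. For $0<h\le1$, the set $\{f(z):z\in\Omega,\ \|g(z)\|\le h^{r-1}\}$ can be covered by $C(n,r,K)h^{-n}$ intervals of length $h^r$.*

For a set $\Omega$, define

$$V=\bigcup\big\{[f(z),f(z)+A\varepsilon^2]:\ z\in\Omega,\ \|g(z)\|\le A\varepsilon\big\}.$$

Take $h^{r-1}=A\varepsilon<1$. Since $A\varepsilon^2\le h^r$, Lemma 3.3 bounds the Lebesgue measure of $V$ by

$$|V|\le C\varepsilon^q. \tag{3.4}$$

Under Assumption 3.1, this also holds for $\Omega=\mathbb R^n$, and $V$ is bounded.

**Lemma 3.4.** *Let $\{x_k\}\subset\Omega$ be a descent sequence. Suppose $f$ is bounded below on $\Omega$ and $V$ is bounded. Then $\|g_k\|\le A\varepsilon$ infinitely often, and*

$$\limsup f(x_k)-\liminf f(x_k)\le|V|.$$

*Proof.* If the first claim failed, (3.2) would give $f(x_k)\to-\infty$. In particular, $\liminf f(x_k)$ is finite.

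Let $y$ lie strictly between the lower and upper limits. Then $f(x_k)\le y<f(x_{k+1})$ for some $k$. By (3.2), $\|g_k\|\le A\varepsilon$, and by (3.1), $y\in V$. □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for all small $\varepsilon$,*

$$\limsup_{k\to\infty}\|g_k\|\le C\varepsilon^{q/2}.$$

*Proof.* Lemmas 3.2 and 3.4, together with (3.2), give $\limsup\|g_k\|^2\le\max\{A^2\varepsilon^2,A|V|\}$. Now apply (3.4). □

### 3.2. The upper limit when the steps are short

The next lemma is the maximum principle. For a nearly quadratic function, it bounds the gradient along a descent sequence by its size at the two ends. The Hessian may be indefinite or singular.

**Lemma 3.5.** *Let $x_0,\dots,x_N$ lie in a convex set on which $\|g(z)-v_0-Hz\|\le b$, where $H$ is symmetric and $b>0$. Suppose $\|g_0\|,\|g_N\|\le b$. Suppose also that, for some $A,\Gamma\ge1$ and all $k<N$,*

$$\|g_{k+1}\|\le\Gamma\max\{\|g_k\|,b\},$$

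$$\|g_k\|\|s_k\|\le A\big(f(x_k)-f(x_{k+1})\big)\quad\text{if }\|g_k\|>b.$$

*Then $\|g_k\|\le(90A^2\Gamma^2)^nb$ for all $k$.*

*Proof.* Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H$, with eigenvalues ordered so that $|\lambda_1|\le\dots\le|\lambda_n|$. Let $P_l$ be the orthogonal projection onto the span of $u_1,\dots,u_l$, and put $b_l=(90A^2\Gamma^2)^lb$. We show by induction on $l$ that $\|P_lg_k\|\le b_l$ for all $k$. This is trivial for $l=0$.

Assume the claim for $l-1$, and put $M=6Ab_{l-1}$. Only indices $k$ with $\|g_k\|>M$ need attention. Such an index lies in a maximal run $i,\dots,j-1$ of indices with this property, and

$$0<i\le k<j\le N,\qquad\|g_i\|\le\Gamma M,\qquad\|g_j\|\le M.$$

Let $w=x_i-x_j$ and $\ell=\|s_i\|+\dots+\|s_{j-1}\|\ge\|w\|$. Let $\bar g$ be the mean of $g$ over the segment $[x_i,x_j]$. Since $g$ is within $b$ of an affine map, $\bar g$ is within $2b$ of $(g_i+g_j)/2$. Thus

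$$\|P_{l-1}\bar g\|\le3b_{l-1}=\frac M{2A},\qquad\|\bar g\|\le2\Gamma M.$$

Summing the descent inequalities over the run gives

$$M\ell\le A\big(f(x_i)-f(x_j)\big)=A\bar g^\top w\le\tfrac12M\ell+2A\Gamma M\|(I-P_{l-1})w\|.$$

Hence $\ell\le4A\Gamma\|(I-P_{l-1})w\|$. By the ordering of the eigenvalues,

$$|\lambda_l|\,\|(I-P_{l-1})w\|\le\|Hw\|\le\|g_i\|+\|g_j\|+2b\le3\Gamma M.$$

It follows that $|\lambda_l|\ell\le12A\Gamma^2M$, and therefore

$$|u_l^\top g_k|\le\|g_i\|+2b+|\lambda_l|\ell\le14A\Gamma^2M.$$

So $\|P_lg_k\|\le(1+84A^2\Gamma^2)b_{l-1}\le b_l$. □

**Lemma 3.6.** *In Lemma 3.4, suppose also that the steps are short, that $\Omega$ is convex, and that $\|D^2f\|,\|D^3f\|\le K$ on $\Omega$, with $K\ge1$. There are $C,\Delta_0>0$, depending only on $n,A,K$, such that*

$$\limsup\|g_k\|\le C\Delta^{2/3}\quad\text{whenever}\quad\max\{\varepsilon,|V|\}\le\Delta\le\Delta_0.$$

*Proof.* Put $b=2AK\Delta^{2/3}$, and choose $\Delta_0\le1$ so that $KA^2b\le1/2$. Then $b\ge A\varepsilon$. By Lemma 3.4, $\|g_k\|\le b$ infinitely often, and all late values $f(x_k)$ lie in an interval of length $2\Delta$.

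Let $i<j$ be two late consecutive members of $\{k:\|g_k\|\le b\}$. Apply (3.3) to the first step between them and (3.2) to the others. The polygon from $x_i$ to $x_j$ then has length at most $\ell:=Ab+2A\Delta/b$. At points of $\Omega$ within distance $\ell$ of $x_i$, the gradient differs from its linearization at $x_i$ by at most

$$\tfrac K2\ell^2\le KA^2b^2+\frac{4KA^2\Delta^2}{b^2}\le b.$$

Lemma 3.5 applies to $x_i,\dots,x_j$ with $\Gamma=1+KA$, and gives the assertion. □

**Theorem 3.2.** *Under Assumptions 3.1–3.3, for all small $\varepsilon$,*

$$\limsup_{k\to\infty}\|g_k\|\le C\varepsilon^{2q/3}.$$

*Proof.* Since $r\ge3$, we may combine Lemma 3.2, (3.4) and Lemma 3.6. □

The proof of Lemma 3.2 is unchanged if $\sigma_{k+1}$ is replaced by $\max\{\sigma_{k+1},\sigma_{\min}\}$, where $0<\sigma_{\min}\le\sigma_0$. For bounded positive semidefinite $B_k$, this safeguard therefore secures the exponent $2q/3$.

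## 4. Worst-Case Examples

In each example, the errors drive the iterates up a long path of small slope. The iterates then lose the height they have gained, passing through a point with a large gradient, and the cycle repeats. Function values are exact throughout.

### 4.1. A path of small slope

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. Let $\Phi(z)=\phi(z_1)$ and $Q=[-1,1]^n$.

Given an index $i$ and $0<\gamma\le1/16$, cut $Q$ along $z_i=0$ and shrink each half about its center by the factor $1-\gamma$. Call the resulting boxes $Q^0\subset\{z_i<0\}$ and $Q^1\subset\{z_i>0\}$. Let $S^l:Q\to Q^l$ be the affine bijection with positive diagonal linear part.

**Lemma 4.1.** *There is a smooth function $\Psi$ with $\|D^p\Psi\|\le C\gamma^{-p}$ for $0\le p\le r$, such that:*

1. *$\Psi=\Phi$ outside a compact subset of $\operatorname{int}Q$.*
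2. *$\Psi=\frac12\big(l+\Phi\circ(S^l)^{-1}\big)$ near $Q^l$, for $l=0,1$.*
3. *$\nabla\Psi=0$ on three polygonal paths in $Q$ that avoid the interiors of $Q^0$ and $Q^1$. They join $-e_1$ to $S^0(-e_1)$, $S^0(e_1)$ to $S^1(-e_1)$, and $S^1(e_1)$ to $e_1$.*

*Proof.* For $i=1$, take three segments of the first axis. For $i\ge2$, work in the $(z_1,z_i)$-plane and put $b=1-\gamma/2$. The first path has vertices

$$(-1,0),\quad(-1,-\tfrac12),\quad(-1+\gamma,-\tfrac12).$$

The third path is its reflection in the origin. The second has vertices

$$(1-\gamma,-\tfrac12),\quad(b,-\tfrac12),\quad(b,0),\quad(-b,0),\quad(-b,\tfrac12),\quad(-1+\gamma,\tfrac12).$$

Let $E_1,\dots,E_6$ be the sets $\mathbb R^n\setminus\operatorname{int}Q$, $Q^0$, $Q^1$ and the three paths. Assign to them the functions $v_1,\dots,v_6$ given by items 1 and 2 and by the constants $0,\frac12,1$.

The $\gamma/8$-neighborhoods of two of these sets meet only if one is a path and the other contains an endpoint of that path. The overlap then lies next to the corresponding face $z_1=\text{const}$, where the two assigned functions equal the same constant.

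By mollifying indicator functions, choose $\chi_m$ equal to $1$ near $E_m$, supported in its $\gamma/8$-neighborhood, with $\|D^p\chi_m\|\le C\gamma^{-p}$. Then

$$\Psi=\sum_{m=1}^6v_m\chi_m\prod_{m'<m}(1-\chi_{m'})$$

equals $v_m$ near $E_m$ and satisfies the derivative bounds. □

**Lemma 4.2.** *Let $\varepsilon$ be small and $\Delta=\varepsilon^q$. There is a smooth function $w$ such that:*

1. *$\|D^pw\|\le C$ for $0\le p\le r$.*
2. *$w=\Delta\Phi$ outside a compact subset of $\operatorname{int}Q$.*
3. *$\|\nabla w\|\le\varepsilon/4$ on a polygonal path in $Q$ from $-e_1$ to $e_1$.*

*Proof.* We use $J$ stages. Stage $j$ uses the function $\Psi_j$ of Lemma 4.1 with $i\equiv j\pmod n$ and

$$\gamma_j=(J-j+4)^{-2}.$$

Start with $W_0=\Phi$ and the single box $Q$. After stage $j-1$, there are $2^{j-1}$ disjoint boxes $S(Q)$, on each of which $W_{j-1}=\text{const}+2^{1-j}\Phi\circ S^{-1}$. Obtain $W_j$ by adding $2^{1-j}(\Psi_j-\Phi)\circ S^{-1}$ on each box, and replace that box by $S(Q^0)$ and $S(Q^1)$. Lemma 4.1 shows that the same description then holds at stage $j$.

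Since $\prod_j(1-\gamma_j)\ge1/2$, the boxes of stage $j$ have sides between $c2^{-j/n}$ and $C2^{-j/n}$. Put $h=2^{-J/n}$. For $0\le p\le r$,

$$\|D^pW_J\|\le C+C\sum_{j=1}^J2^{j(r/n-1)}\gamma_j^{-r}\le Ch^{n-r}. \tag{4.1}$$

The last inequality holds because $\sum_{m\ge0}2^{-m(r/n-1)}(m+4)^{2r}$ converges.

Later stages do not change the function near the paths created earlier. Join all these paths by the segments $[S(-e_1),S(e_1)]$ in the boxes of stage $J$. This gives a path from $-e_1$ to $e_1$. Along it, $\nabla W_J$ vanishes outside those boxes and has norm at most $C_12^{-J}/h=C_1h^{n-1}$ inside them.

Take the least $J$ with $C_1\Delta h^{n-1}\le\varepsilon/4$. Since $1-q=(n-1)/(r-1)$, we have $h\ge c\varepsilon^{1/(r-1)}$, and hence $\Delta h^{n-r}\le C$. So $w=\Delta W_J$ has the required properties. □

Let $R=5+3/(1-a_1)$. Fix a smooth compactly supported function $\chi$ equal to $1$ on $[-R,R]^n$. Both objectives below have the form

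$$f(z)=\chi(z)F(z)+(1-\chi(z))\|z\|^2. \tag{4.2}$$

If the derivatives of $F$ of orders $0,\dots,r$ are bounded on the support of $\chi$ independently of $\varepsilon$, then $f$ satisfies Assumption 3.1 with $K$ independent of $\varepsilon$.

### 4.2. The case of constant matrices

**Lemma 4.3.** *Let $0<\omega\le1$ and $0<\varepsilon\le\omega^2$. Suppose that, for some point $\bar z$,*

$$\|g(\bar z+se_1)-(\omega^2-s^2)e_1\|\le\varepsilon/2\quad\text{for }|s|\le\omega.$$

*Suppose also that $\|g\|\le\varepsilon/2$ on a rectifiable path from $\bar z-\omega e_1$ to $\bar z+\omega e_1$. Let $\alpha_k>0$, $\sum\alpha_k=\infty$, and $\alpha_k\le1/2$ for $k\ge k_0$. Then there is a sequence $x_{k+1}=x_k-\alpha_k\tilde g_k$ on the union of the segment and the path, with*

$$\|\tilde g_k-g_k\|\le\varepsilon,\qquad\limsup\|g_k\|\ge\omega^2/4.$$

*The choice of $\tilde g_k$ does not require later step sizes.*

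*Proof.* Start at $\bar z-\omega e_1$ and stay there until $k=k_0$. On the path, advance by arc length $\alpha_k\varepsilon/2$, stopping at its end. This requires $\|\tilde g_k\|\le\varepsilon/2$, so the error is admissible.

On the segment, move from the parameter $s$ to

$$s^+=\max\{s-\alpha_k(\omega^2-s^2+\varepsilon/2),\,-\omega\}.$$

Since $(s+\omega)/\alpha_k\ge\omega^2-s^2$, the number $(s-s^+)/\alpha_k$ is within $\varepsilon/2$ of $\omega^2-s^2$. The error is again admissible.

Because $\sum\alpha_k=\infty$, the loop is completed infinitely often. Steps on the segment have length at most $\omega$, so each passage contains an iterate with $|s|\le\omega/2$. There $\|g\|\ge3\omega^2/4-\varepsilon/2\ge\omega^2/4$. □

**Theorem 4.1.** *Fix the scalar parameters of Algorithm 2.1. There are $K,\kappa,c>0$ with the following property. For every small $\varepsilon$, there are a function satisfying Assumption 3.1 and a run, with exact function values and with $B_k=\kappa I$ in place of (2.3), such that*

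$$\limsup_{k\to\infty}\|g_k\|\ge c\,\varepsilon^{2q/3}.$$

*Proof.* Take $w$ and $\Delta$ from Lemma 4.2. Put

$$\omega=(3\Delta/4)^{1/3},\qquad P(s)=\frac{2+3s-s^3}4,\qquad\psi(s)=1+(\omega^{-1}-1)\phi(s-3).$$

In (4.2) use

$$F(z)=\big(1-\phi(z_2-2)\big)w(z)+\phi(z_2-2)\,\Delta P\big(\psi(z_2)z_1\big). \tag{4.3}$$

We have $\Delta P(\psi z_1)=\Delta/2+\omega^2(\omega\psi z_1)-(\omega\psi z_1)^3/3$. The function $\omega\psi$ and its derivatives are bounded independently of $\varepsilon$, so Assumption 3.1 holds uniformly.

Note that $P(-1)=0$, $P(1)=1$ and $P'(\pm1)=0$. Consider the two curves

$$(\pm1/\psi(s),\,s,\,0,\dots,0),\qquad0\le s\le4.$$

For $s\le5/2$ we have $\psi(s)=1$, and the two functions blended in (4.3) have equal values and zero gradients on these curves. For $s\ge5/2$ only the second function is present. Thus $g=0$ on both curves.

Let $\bar z=4e_2$. The two curves and the path of Lemma 4.2 join $\bar z-\omega e_1$ to $\bar z+\omega e_1$, with $\|g\|\le\varepsilon/4$ throughout. Also, $g(\bar z+se_1)=(\omega^2-s^2)e_1$ for $|s|\le\omega$, and $\varepsilon\le\omega^2$ for small $\varepsilon$.

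Take $\kappa=\max\{2,\sigma_*\}$. The angle test always holds, and Lemma 3.1 shows that every step is accepted. Hence $\sigma_k\le\sigma_0$, and the method takes gradient steps of size $\alpha_k=1/(\kappa+\sigma_k)\in[1/(\kappa+\sigma_0),1/2]$. Lemma 4.3 completes the proof. □

### 4.3. The case of BFGS matrices

The errors must now steer both the iterates and the matrices. In (4.2) use

$$F(z)=w(z)+\tfrac12\phi(z_2-2)\big(1-\phi(z_1)\big)(z_1+1)^2. \tag{4.4}$$

All points considered below lie in $(-R,R)^n$. There the gradient vanishes on the *floor* $z_1=-1$ and on the *plateau* $z_1\ge1$. By Lemma 4.2, both lie in one component $U$ of the open set

$$\{z\in(-R,R)^n:\ \|g(z)\|<\varepsilon/2\}.$$

For $z_2>5/2$, the function $f$ depends only on $z_1$ and is nonnegative. It equals $\Delta$ for $z_1\ge1/2$, and $(z_1+1)^2/2$ for $z_1\le-1/2$.

With exact function values, an iteration is very successful if and only if

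$$f(x_k)-f(x_k+d_k)+2\varepsilon^2\ge c_2\pi_k. \tag{4.5}$$

We call iteration $k$ *small* if $[x_k,x_k+d_k]\subset U$, $\|\tilde g_k\|\le\varepsilon/2$ and $\|d_k\|\le\varepsilon$. Such an iteration satisfies (2.1) and (4.5).

We call it *aligned* with $u\in\{\pm e_1,\dots,\pm e_n\}$ if $B_k$ is diagonal and positive definite and $-\tilde g_k$ is a positive multiple of $u$. Then $d_k$ is a positive multiple of $u$, and the angle test holds.

**Lemma 4.4.** *Let iteration $k$ be very successful and aligned with $u$, with $\|\tilde g_k\|\le\varepsilon/2$ and $x_{k+1}\in U$. Put $\beta=u^\top B_ku$. Admissible errors can produce either of the following moves.*

1. *(Straight move.) Iteration $k+1$ is aligned with $u$, and $\|d_{k+1}\|$ is any prescribed number in $(0,\|d_k\|/a_1]$. Moreover, $\|\tilde g_{k+1}\|\le\|\tilde g_k\|$. Only the entry $\beta$ changes, and its new value is at most $\beta+\sigma_k$.*
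2. *(Turn.) For a prescribed signed coordinate vector $v\perp u$, iterations $k+1$ and $k+2$ are small and pass the angle test at once, and iteration $k+2$ is aligned with $v$. Their steps and reported gradients are arbitrarily small. The matrix $B_{k+1}$ is arbitrarily close to $B_k+\sigma_kuu^\top$. The matrix $B_{k+2}$ is arbitrarily close to the same matrix with its $v$-entry $\beta_v$ replaced by $(\beta_v+\sigma_{k+1})/2$.*

*Proof.* For a straight move, report $\tilde g_{k+1}=\lambda\tilde g_k$ with $0<\lambda<1$. Formula (2.3) replaces $\beta$ by $(1-\lambda)(\beta+\sigma_k)$, so

$$\|d_{k+1}\|=\frac{\lambda\|\tilde g_k\|}{(1-\lambda)(\beta+\sigma_k)+\sigma_{k+1}}.$$

This takes every value strictly between $0$ and $\|\tilde g_k\|/\sigma_{k+1}$. The latter number exceeds $\|d_k\|/a_1$, because $\beta>0$ and $\sigma_{k+1}\le a_1\sigma_k$.

For a turn, write $\sigma=\sigma_{k+1}$ and report

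$$\tilde g_{k+1}=-\mu(v+\nu u),\qquad\tilde g_{k+2}=-\tfrac12\mu v.$$

The two updates change only the block belonging to $u$ and $v$. The matrix $B_{k+1}$ is smooth in $(\mu,\nu)$ near $(0,0)$. At $\mu=0$ it is diagonal, with entries $\beta_u=\beta+\sigma_k$ and $\beta_v$ in this block.

Formula (2.3) is invariant under a common scaling of its two vectors. The second update can therefore be computed from

$$\hat s=(B_{k+1}+\sigma I)^{-1}(v+\nu u),\qquad\hat y=\tfrac12v+\nu u.$$

So $G(\mu,\nu):=u^\top B_{k+2}v$ is smooth near $(0,0)$. At $\mu=0$, the components of $\hat s$ are $\hat s_u=\nu/(\beta_u+\sigma)$ and $\hat s_v=1/(\beta_v+\sigma)$. Hence

$$G(0,\nu)=\frac{\nu/2}{\nu\hat s_u+\hat s_v/2}-\frac{\beta_u\beta_v\hat s_u\hat s_v}{\beta_u\hat s_u^2+\beta_v\hat s_v^2}=\frac{\sigma(\beta_v+\sigma)}{\beta_u+\sigma}\,\nu+O(\nu^3).$$

The coefficient of $\nu$ is positive because $\sigma>0$. The implicit function theorem gives $\nu(\mu)\to0$ as $\mu\to0$ with $G(\mu,\nu(\mu))=0$. Thus $B_{k+2}$ is exactly diagonal.

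As $\mu\downarrow0$, the directions of $d_{k+1}=\mu\hat s$ and $-\tilde g_{k+1}$ both tend to $v$, so the angle test holds. The matrices tend to the stated positive definite limits, and both steps are $O(\mu)$. □

**Theorem 4.2.** *Fix the scalar parameters of Algorithm 2.1 and any rule for the choices in step 3. There are $K,\overline\kappa>0$ with the following property. For every small $\varepsilon$, there are a function satisfying Assumption 3.1 and a run, with exact function values, $B_0=I$ and the BFGS update (2.3), such that $0\prec B_k\preceq\overline\kappa I$ for all $k$ and*

$$\limsup_{k\to\infty}\|g_k\|\ge\varepsilon^{q/2}.$$

*Proof.* Use (4.2) and (4.4), and put $h=\sqrt\Delta$. For small $\varepsilon$,

$$\varepsilon\le\Delta,\qquad(1+2t)h/c_1\le1/4. \tag{4.6}$$

Start on the floor with a small aligned iteration. We construct a finite cycle that leads from any small aligned iteration to another one and passes through a point with $\|g\|=h$.

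*Step 1: the climb.* Any two points of the connected open set $U$ are joined by a polygon in $U$ with edges parallel to the axes. By Lemma 4.4, at most two turns give any coordinate direction, with arbitrarily small displacement. Small straight moves then cover an edge in finitely many steps. We can therefore follow such a polygon as closely as we wish.

In this way we reach a small iteration $k$ aligned with $-e_1$, with $\|\tilde g_k\|\le\varepsilon^2$ and with $x_{k+1}$ within $1/4$ of $(R-1)e_1+3e_2$. Put $\ell=\|d_k\|$. The rest of the cycle takes place on a line parallel to $e_1$, on which $z_2>5/2$.

*Step 2: the long step.* Let $\ell_j=(2+h)a_1^j$, and choose $m\ge1$ with $\ell_m\le\ell/2$. Then $1+\ell_1+\dots+\ell_m\le R-4$. Use straight moves of equal length in $[\ell/2,\ell]$ to reach $z_1=1+\ell_1+\dots+\ell_m$. Continue with straight moves of lengths $\ell_m,\dots,\ell_1,\ell_0$.

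All these steps start on the plateau. The last one goes from $z_1=1$ to $z_1=-1-h$, where $f=\Delta/2$ and $g=-he_1$. None of the steps increases $f$, and each has $\pi_k\le3\varepsilon^2/2$. By (4.5), all are very successful, as Lemma 4.4 requires.

*Step 3: the return.* Report the exact gradient at the new point, also after any rejection. If the previous reported gradient was $\theta e_1$, with $0<\theta\le\varepsilon^2$, the first diagonal entry becomes $(h+\theta)/(2+h)\in(0,1]$. Trial steps now point along $e_1$ and have length $d<2+h$. By Lemma 3.1, one of them is accepted after finitely many rejections. Since $f\ge0$ on the line, acceptance implies

$$\tfrac12c_1hd\le\tfrac12h^2+t\varepsilon^2.$$

By (4.6), $d\le1/4$. The new iterate therefore lies in the region where $f=(z_1+1)^2/2$.

If it lies exactly on the floor, report $-\mu e_1$ with $\mu>0$ sufficiently small. This gives a small aligned iteration whose first diagonal entry is at most $1$.

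Otherwise, continue to report exact gradients. The first diagonal entry becomes $1$. Each following iteration is very successful and multiplies $z_1+1$ by $\sigma_k/(1+\sigma_k)$. After finitely many steps the iteration is small and aligned. This closes the cycle, and we repeat it forever.

*Step 4: the bound on $B_k$.* All matrices are positive definite, and the angle test never fails. By Lemma 3.1, $\sigma_k\le\hat\sigma:=\max\{\sigma_0,a_3\sigma_*\}$. Over consecutive very successful iterations, the sum of the $\sigma_k$ is thus at most $\Sigma:=\hat\sigma/(1-a_1)$.

Perform every turn with matrix errors at most $1/2$ in Lemma 4.4. Between aligned iterations, a diagonal entry changes only from a turn onto its axis until the next turn away from it. If its value before this period is $\beta$, it stays below $\beta/2+\Sigma+1$ until the period ends or Step 3 begins. The first entry is at most $1$ initially and throughout Step 3. From those times until the next turn is completed, it stays below $\Sigma+2$.

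By induction, all diagonal entries at aligned iterations are at most $2\Sigma+2$. Allowing for the intermediate matrices in turns, we may take $\overline\kappa=2\Sigma+3$. □

With less smoothness, no bound that tends to zero with $\varepsilon$ is possible.

**Corollary 4.1.** *Let $2\le r<n$, and fix the scalar parameters of Algorithm 2.1. There are one function $f$ satisfying Assumption 3.1 and constants $c,\overline\kappa>0$ such that, for every small $\varepsilon$, some run with exact function values and BFGS matrices $0\prec B_k\preceq\overline\kappa I$ has $\limsup\|g_k\|\ge c$.*

*Proof.* In the proof of Lemma 4.2, take $\gamma_j=(j+3)^{-2}$. Since $r<n$, the sum in (4.1) converges as $J\to\infty$. So $W_J$ converges in $C^r$ to a function $W$. The maximum of $\|\nabla W\|$ on the path of stage $J$ tends to zero.

Fix $\Delta>0$ satisfying the second inequality of (4.6). Then $w=\Delta W$ has properties 1–3 of Lemma 4.2 for every $\varepsilon>0$. Lemma 3.1 and the proof of Theorem 4.2 need only $r\ge2$, and they give $c=\sqrt\Delta$ whenever $\varepsilon\le\Delta$. □

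The functions and matrices in Theorem 4.2 and Corollary 4.1 satisfy Assumptions 3.1–3.3 of [7].

## 5. Biased Stochastic Gradient Search

Consider the recursion

$$x_{k+1}=x_k-\alpha_k(g_k+\xi_k),\qquad\alpha_k>0,\quad\alpha_k\to0,\quad\sum_k\alpha_k=\infty. \tag{5.1}$$

We say that it has *bias at most $\eta$* if, for every $T>0$,

$$\limsup_{k\to\infty}\ \max_{j\ge k:\ \alpha_k+\dots+\alpha_j\le T}\Big\|\sum_{i=k}^j\alpha_i\xi_i\Big\|\le\eta T. \tag{5.2}$$

Under Assumptions 2.1 and 2.2 of [9], this holds almost surely on the event that the iterates are bounded, with $\eta$ the asymptotic bias defined there.

**Theorem 5.1.** *Let $\Omega$ be a closed ball and $f\in C^r(\mathbb R^n)$, where $r>n\ge2$. There is $C=C(f,\Omega)$ such that every sequence (5.1) that eventually stays in $\Omega$ and has bias at most $\eta$ satisfies*

$$\limsup_{k\to\infty}\|g_k\|\le C\eta^{2q/3}.$$

*If $f$ is real analytic, the bound is $C\eta^{2/3}$.*

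*Proof.* Since $g$ is bounded on $\Omega$, we may assume that $\eta$ is small. Fix a small $\varepsilon>\eta$. Let $K\ge1$ bound $D^2f$ and $D^3f$ on $\Omega$, and put $T=1/(16K)$. Divide the late iterations into consecutive blocks whose step sizes sum to a number in $[T/2,T]$.

Consider a late block with sum $T'$, starting point $z$ and total displacement $s$. Put $G=\|g(z)\|$. Let $D$ be the largest distance from $z$ reached in the block, including its endpoint. By (5.2), $D\le T(G+KD+\varepsilon)$. Hence

$$D\le2T(G+\varepsilon),\qquad\|s+T'g(z)\|\le T(KD+\varepsilon)\le\tfrac T8(G+9\varepsilon).$$

Taylor's theorem gives

$$f(z+s)-f(z)\le T\Big(-\tfrac12G^2+\tfrac18G(G+9\varepsilon)+\tfrac18(G+\varepsilon)^2\Big)\le T\Big(-\tfrac18G^2+4\varepsilon^2\Big).$$

The starting points of the blocks thus form a descent sequence with short steps, with $A$ depending only on $K$. Within a block, the gradient norm is at most $G+KD\le2(G+\varepsilon)$. Lemma 3.6 and (3.4) give $\limsup\|g_k\|\le C\varepsilon^{2q/3}$. Now let $\varepsilon\downarrow\eta$.

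If $f$ is analytic, the Łojasiewicz inequality [5] states that $|f(z)-f(z^*)|^\theta\le C\|g(z)\|$ near each critical point $z^*$, for some $\theta\in(0,1)$. By compactness, for small $\varepsilon$ the set $V$ lies within $C\varepsilon$ of a fixed finite set. So $|V|\le C\varepsilon$ replaces (3.4). □

The constant in Theorem 5.1 depends on $f$. To prove optimality, we therefore need examples in which $f$ does not change with $\eta$.

**Theorem 5.2.** *Fix step sizes as in (5.1).*

1. *For $r>n\ge2$, there are $f\in C^r(\mathbb R^n)$ and a ball $\Omega$ for which the bound of Theorem 5.1 fails with every exponent larger than $2q/3$.*
2. *For each integer $m\ge2$, the polynomial $f(z)=z_1z_2^{2m}-z_1^3/3$ on the unit disk violates that bound with every exponent larger than $2m/(3m-1)$. Hence no exponent larger than $2/3$ holds for all analytic functions.*

*Proof.* For the first claim, let $f_j=\chi F$, with $F$ given by (4.3) for $\varepsilon=2^{-j}$ and $j$ large. Choose points $p_j$ so that the terms of

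$$f(z)=\sum_jj^{-2r-2}f_j\big(j^2(z-p_j)\big)$$

are supported in disjoint balls inside one ball $\Omega$. This is possible because $\sum j^{-2}<\infty$. The $j$th term has $C^r$ norm $O(j^{-2})$, so $f\in C^r$.

Apply Lemma 4.3 to $f_j$ with step sizes $j^{2-2r}\alpha_k$, and map the sequence by $z\mapsto p_j+j^{-2}z$. The result satisfies (5.1) for $f$, with

$$\|\xi_k\|\le j^{-2r}2^{-j},\qquad\limsup\|g_k\|\ge c\,j^{-2r}2^{-2qj/3}.$$

Letting $j\to\infty$ proves the claim.

For the second claim, note that

$$g(z)=\big(z_2^{2m}-z_1^2,\ 2mz_1z_2^{2m-1}\big).$$

For small $b>0$, take $\bar z=(0,b)$, $\omega=b^m$ and $\varepsilon=4mb^{3m-1}\le\omega^2$. The two curves $(\pm s^m,s)$, $0\le s\le b$, form the path required in Lemma 4.3, and the condition on the segment also holds. We obtain a sequence with bias at most $4mb^{3m-1}$ and $\limsup\|g_k\|\ge b^{2m}/4$. Now let $b\to0$. □

## 6. Conclusions

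We have determined how far the iterates of the adaptive regularized quasi-Newton method can move from stationarity under bounded noise. Under Assumptions 3.1 and 3.2, with $r>n\ge2$, the worst-case upper limit of the gradient norm has exact order $\varepsilon^{q/2}$, and the BFGS update attains it. Uniform positive definiteness of the regularized matrices changes the exact order to $\varepsilon^{2q/3}$ over the class of matrix sequences allowed by the analysis. The same maximum principle gives the optimal exponents for biased gradient search.

The examples use adversarial errors and runs without a stopping test, and the constant in the maximum principle is exponential in $n$. We have not treated the borderline case $r=n$, nor shown that the exponent $2q/3$ is attained by BFGS matrices.
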